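# Scalar Linear Codes for Two-Unicast-$Z$ and Two-Unicast Networks: Exact Thresholds in the Smaller Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar linear codes for two-unicast-$Z$ and two-unicast networks over directed acyclic graphs with unit capacity edges. We fix the smaller rate $r$, let the larger rate be arbitrary, and determine exactly which classes of fields occur as the class over which a network is solvable. For two-unicast-$Z$ networks with $r=1$, a solution over any one field yields a code with coefficients $0,\pm1$ that works over every field, although solvability is NP-complete. For two-unicast-$Z$ networks with $r=2$, and two-unicast networks with $r=1$, a network that is solvable over some field can exclude finitely many positive characteristics and finitely many finite fields, and nothing else. In all remaining cases, every system of integer polynomial equations can be encoded. We also show that the exponent in the Nullstellensatz criterion of Fahim and Cadambe is at most quadratic in the network size in the first case, and can be exponential in every other case.

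## I. Introduction

A two-unicast network carries two independent messages, each to its own destination. In a two-unicast-$Z$ network, the second destination knows the first message in advance, so interference has to be removed at one destination only. Both problems are well understood at rate $(1,1)$, where binary codes suffice [2], [3]. At large rates they are as hard as multiple unicast. Kamath, Anantharam, Tse and Wang [4] reduce $k$-unicast to two-unicast at rate $(k-1,k)$, and Fahim and Cadambe [1] reduce it to two-unicast-$Z$ at rate $(k,k)$. For general networks, Dougherty, Freiling and Zeger [5] showed that scalar linear solvability can express any system of integer polynomial equations. Between these extremes, there are criteria for rate $(R,1)$ in a special class of two-unicast-$Z$ networks [6], and for rate $(1,2)$ under a cut condition [7].

Fahim and Cadambe also study solvability through commutative algebra, building on [8]. They work over the algebraic closure $\overline{\mathbb F}_2$, where a rate is infeasible exactly when some power of the signal polynomial lies in the ideal generated by the interference. They use this criterion at rate $(1,1)$, and ask for degree bounds when a second interference term is present.

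In both reductions above, the two rates grow together. In this paper, we ask how much algebra a network can express when *only one rate is allowed to grow*. We answer this question for scalar linear codes in acyclic networks.

Call a class of fields *cofinite* if it omits only finitely many positive characteristics and finitely many finite fields, the latter together with their subfields. Call it *Diophantine* if it consists of the fields in which a given finite system of integer polynomial equations has a solution. The table lists the possible classes of fields over which a network is solvable. Every listed class occurs, and no other does.

| Smaller rate | Two-unicast-$Z$ | Two-unicast |
|---|---|---|
| $r=1$ | empty, or all fields | empty or cofinite |
| $r=2$ | empty or cofinite | Diophantine |
| $r\ge3$ | Diophantine | Diophantine |

The required field size changes at the same thresholds. Two elements suffice for two-unicast-$Z$ networks with $r=1$. A size linear in the number of edges suffices in the cofinite cases, in any characteristic that admits a solution. A doubly exponential size can be necessary in the Diophantine cases, a growth known for general networks [9]. In particular, restricting scalar codes for two-unicast-$Z$ networks to $\overline{\mathbb F}_2$ loses no generality exactly when $r=1$.

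A second contribution concerns the exponent in the Nullstellensatz criterion. For two-unicast-$Z$ networks at rate $(R,1)$, it is at most $R$ times the number of edges. It can be exponential as soon as the smaller rate is two or the side information is removed.

Our upper bounds come from fixing the coding vectors of the smaller session. The interference conditions then become linear in the local coefficients, and the larger session contributes only one nonvanishing determinant. Our constructions borrow from [1], [4] the device of forcing both messages through an edge and cancelling one of them afterwards. We place these tests in series, so that the same $r$ symbols serve all of them. The arithmetic comes from the classical constructions of von Staudt and from quadrilateral sets [10].

The paper is organized as follows. Sections II and III give the model and the algebraic background. Sections IV and V prove the upper bounds. Section VI introduces the networks used in the lower bounds, which are proved in Sections VII–IX. We conclude in Section X.

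## II. System Model

We use the framework of [1], [8]. A network is a finite directed acyclic graph with unit capacity edges, possibly parallel, and with distinct nodes Source $i$ and Destination $i$ for $i=1,2$. At rate $(R_1,R_2)$, the edges entering Source $i$ form a set $\mathcal S_i$ of $R_i$ source edges, which have no predecessors. The edges leaving Destination $i$ form a set $\mathcal T_i$ of $R_i$ destination edges, which have no successors. The edge set $\mathcal E$ includes these edges. We write $\mathrm{In}(e)$ for the set of edges entering the tail of $e$.

### A. Scalar linear solvability

A code over a field $\mathbb K$ assigns a coefficient $\beta_{f,e}\in\mathbb K$ to every pair with $f\in\mathrm{In}(e)$. The edges of $\mathcal S_i$ carry the message $X_i\in\mathbb K^{R_i}$, and $\mathbf G_{i,j}$ is the transfer matrix from $\mathcal S_i$ to $\mathcal T_j$.

**Definition 2.1.** A two-unicast-$Z$ network is *solvable over* $\mathbb K$ if some code satisfies
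$$\det\mathbf G_{1,1}\det\mathbf G_{2,2}\ne0,\qquad \mathbf G_{2,1}=0 .$$
For a two-unicast network we also require $\mathbf G_{1,2}=0$. The *field class* of a network is the class of fields over which it is solvable.

Every field class is Diophantine. Formally, a class is *cofinite* if, for some integer $N\ge1$ and finite set $Q$ of prime powers, it consists of the fields in which $N\neq0$ and which embed in no $\mathbb F_q$ with $q\in Q$.

Let $y_e$ be the column vector of transfer coefficients from $\mathcal S_2$ to $e$, and let $w_e$ be the row vector from $e$ to $\mathcal T_2$. For non-source edges $e$ and non-destination edges $f$,
$$y_e=\sum_f\beta_{f,e}\,y_f,\qquad w_f=\sum_e\beta_{f,e}\,w_e. \tag{1}$$
We have $\mathbf G_{2,1}=0$ if and only if $y$ vanishes on $\mathcal T_1$, and $\mathbf G_{1,2}=0$ if and only if $w$ vanishes on $\mathcal S_1$.

**Lemma 2.2.** For each non-source edge $e$, take the linear form $\rho_e=x_e-\sum_f\beta_{f,e}x_f$, and set the variables of $\mathcal S_2\cup\mathcal T_1$ to zero. These forms are the rows of a square matrix with determinant $\pm\det\mathbf G_{1,1}$. In particular, $\det\mathbf G_{1,1}$ is affine in each vector $(\beta_{f,e})_{f\in\mathrm{In}(e)}$.

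*Proof:* Consider the square matrix in all variables whose rows are the $\rho_e$ and the $x_e$ for $e\in\mathcal S_2\cup\mathcal T_1$. Expanding along the latter rows gives the stated matrix. On the other hand, the $\rho_e$ are unitriangular in the non-source variables, and eliminating these variables leaves $\pm\det\mathbf G_{1,1}$. ∎

### B. Operations that preserve solvability

- *Scaling.* We may multiply the symbol on a non-source edge by a nonzero constant, and divide the coefficients leaving that edge by it.
- *Reversal.* Reversing all edges and exchanging the names of the sessions transposes the transfer matrices. It turns a network of either kind at rate $(R_1,R_2)$ into one of the same kind at rate $(R_2,R_1)$.
- *Padding.* We may add an edge from Source $i$ to Destination $i$ and increase $R_i$ by one. A solution of the padded network gives one of the original network by restricting $X_i$ to a hyperplane on which the new edge carries zero.

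By reversal, we only treat rates $(R,r)$ with $R\ge r$. By padding, constructions need not ensure $R\ge r$, and they extend to every larger $r$.

## III. Commutative Algebra Background

Regard the coefficients $\beta$ as indeterminates. Put $F=\det\mathbf G_{1,1}\det\mathbf G_{2,2}$. Let $J\subseteq\mathbb K[\beta]$ be generated by the entries of $\mathbf G_{2,1}$, and also by those of $\mathbf G_{1,2}$ for a two-unicast network. By the Nullstellensatz, the network is unsolvable over $\overline{\mathbb K}$ if and only if $F^L\in J$ for some $L\ge1$. We call the least such $L$ the *exponent* of the network.

**Lemma 3.1.** Let $A$ be a polynomial ring over a field, let $J\subseteq A$ be generated by $\ell$ elements, and let $g\in A$. If $g\in JV$ for every discrete valuation ring $V$ between $A$ and its fraction field, then $g^\ell\in J$.

Indeed, the valuative criterion puts $g$ in the integral closure $\overline J$ [11, Section 6.8]. The Briançon–Skoda theorem, in the form due to Lipman and Sathaye, gives $\overline{J^\ell}\subseteq J$ in a regular ring [11, Section 13.3].

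We also use the total unimodularity of incidence matrices [12, Section 19.3]. If each row of a $\{0,\pm1\}$ matrix has at most one $1$ and at most one $-1$, then all its minors are $0$ or $\pm1$.

## IV. Rate $(R,1)$ in Two-Unicast-$Z$ Networks: Sufficiency of Binary Codes

### A. One code for all fields

**Theorem 4.1.** Suppose that a two-unicast-$Z$ network at rate $(R,1)$ is solvable over some field. Then it has a code with coefficients in $\{0,1,-1\}$ such that, over the integers,
$$\mathbf G_{2,1}=0,\qquad \mathbf G_{2,2}=1,\qquad \det\mathbf G_{1,1}=\pm1 .$$
In particular, it is solvable over every field.

*Proof:* Take a solution and scale it so that every $y_e$ is $0$ or $1$. Call $e$ *marked* if $y_e=1$. For each non-source edge $e$ that has a marked predecessor, fix one such predecessor $f(e)$. Every marked non-source edge has one.

Define the *base row* $b_e$ to be $x_e-x_{f(e)}$ if $e$ is marked, and $x_e$ otherwise. Define the *moves* at $e$ to be the forms

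- $-x_g$, for unmarked $g\in\mathrm{In}(e)$;
- $x_{f(e)}-x_g$, for marked $g\in\mathrm{In}(e)\setminus\{f(e)\}$.

The moves span all forms supported on $\mathrm{In}(e)$ that vanish at $y$. By (1), the row $\rho_e$ of our solution is therefore $b_e$ plus a linear combination of moves.

Expand the determinant of Lemma 2.2 by multilinearity. Some choice of one row for each $e$, either the base row or a move, has nonzero determinant in the field, and hence over $\mathbb Z$. Among all choices with nonzero integer determinant, take one with the fewest moves, say the moves $d_e$ for $e\in D$. Its determinant is $\pm1$ by total unimodularity.

Define a new code by
$$\rho_e=b_e+d_e\quad(e\in D),\qquad \rho_e=b_e\quad(e\notin D).$$
In this code, each edge carries zero, one incoming symbol, or the sum or difference of two incoming symbols. All rows vanish at $y$ over $\mathbb Z$, so $\mathbf G_{2,1}=0$ and $\mathbf G_{2,2}=1$. When we expand its determinant, every term except the chosen one uses fewer moves and so vanishes. Thus $\det\mathbf G_{1,1}=\pm1$. ∎

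Since $\mathbf G_{1,1}$ has an integer inverse, this code works over every abelian group, and so over alphabets of every size.

### B. The exponent

**Theorem 4.2.** An unsolvable two-unicast-$Z$ network at rate $(R,1)$ has exponent at most $R|\mathcal E|$, over every field.

*Proof:* We may assume $F\neq0$. By Theorem 4.1, the network is unsolvable over the fraction field of $\mathbb K[\beta]$, so $J\ne0$. Let $V$ be as in Lemma 3.1, with valuation $\nu$. Put
$$h=\nu(F),\qquad H=\min_{e\in\mathcal T_1}\nu(y_e).$$
It suffices to prove $H\le|\mathcal E|h$, since Lemma 3.1 then applies with $g=F^{|\mathcal E|}$ and $\ell=R$.

Suppose that $H>|\mathcal E|h$. The numbers $\nu(y_e)$ take at most $|\mathcal E|$ values, which include $0$ and $H$. So there are consecutive values $\theta<\theta'\le H$ with $\theta'-\theta>h$. Put $y'_e=y_e$ if $\nu(y_e)\le\theta$, and $y'_e=0$ otherwise. Then $y'$ agrees with $y$ on the source edges and vanishes on $\mathcal T_1$.

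For a non-source edge $e$, the error $\eta_e=y'_e-\sum_f\beta_{f,e}y'_f$ has valuation at least $\theta'$. If $y'$ vanishes on $\mathrm{In}(e)$, then (1) gives $\nu(y_e)\ge\theta'$, so $\eta_e=0$. Otherwise, choose $f\in\mathrm{In}(e)$ with $y'_f\ne0$ and add $\eta_e/y'_f$ to $\beta_{f,e}$.

The corrected code has coding vectors $y'$, so it satisfies $\mathbf G_{2,1}=0$. Every correction has valuation greater than $h$, so $F$ still has valuation $h$ and is nonzero. This is a solution over the fraction field, a contradiction. ∎

## V. Sufficiency of Fields of Linear Size

**Theorem 5.1.** Consider a two-unicast-$Z$ network at rate $(R,2)$, or a two-unicast network at rate $(R,1)$. Its field class is empty or cofinite. If it is solvable over some field, then it is solvable over every field of the same characteristic with more than $5|\mathcal E|$ elements.

We first parametrize the solutions.

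**Claim 5.2.** There is a finite set of integer polynomials of degree at most $5|\mathcal E|$ with the following property. For every field $\mathbb K$, the network is solvable over $\mathbb K$ if and only if one of them takes a nonzero value at a point over $\mathbb K$.

*Proof:* We attach to each solution one of finitely many *patterns*. For each pattern that occurs over some field, we construct an integer polynomial. It will be nonzero at every solution with that pattern, and each point where it is nonzero, over any field, will give a solution.

*Two-unicast-$Z$ at rate $(R,2)$.* Scale so that proportional nonzero vectors $y_e$ are equal. Let $p_1,\dots,p_m$ be the distinct nonzero vectors, where $p_1,p_2$ are the unit vectors on $\mathcal S_2$. For each non-source edge $e$, choose $B_e\subseteq\mathrm{In}(e)$ whose vectors form a basis of the span of the incoming vectors. The pattern consists of the sets $B_e$ and the labels saying which of $0,p_1,\dots,p_m$ is on each edge.

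Now regard the coordinates of $p_3,\dots,p_m$, and the $\beta_{f,e}$ with $f\notin B_e$, as indeterminates. Solve the first equation of (1) for the remaining coefficients.

- If $|B_e|=0$, the equation reads $0=0$.
- If $|B_e|=1$, only one nonzero label occurs in the equation, and the solution is an integer affine form.
- If $|B_e|=2$, Cramer's rule gives numerators of degree at most three over a denominator $\Delta_e$ of degree at most two.

Let $\Delta$ be the product of the $\Delta_e$. By Lemma 2.2, $\Delta\det\mathbf G_{1,1}$ is an integer polynomial, of degree at most three times the number of non-source edges. Also, $\det\mathbf G_{2,2}$ is the determinant of two of the $p_i$. Hence $\Delta^2F$ has the required properties.

*Two-unicast at rate $(R,1)$.* Scale so that $y_e\in\{0,1\}$. By (1), every node satisfies
$$\sum_{f\text{ entering}}y_fw_f=\sum_{e\text{ leaving}}y_ew_e. \tag{2}$$
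At each node choose, where possible, an entering edge $f_0$ with $y_{f_0}=1$ and a leaving edge $e_0$ with $w_{e_0}\ne0$. The pattern consists of these choices, the vector $y$, and the support of $w$.

The system (2), for vectors $w$ vanishing outside that support, is totally unimodular. Its solutions over every field are therefore parametrized by the same integer linear forms in some indeterminates. At each node, also let $\beta_{f,e}$ be an indeterminate when $f\ne f_0$ and $e\ne e_0$.

For $e\neq e_0$, the $y$-equation of $e$ in (1) determines $\beta_{f_0,e}$ as an integer affine form. The $w$-equation of each entering edge $f$ then determines $\beta_{f,e_0}$, with numerator of degree at most two and denominator $w_{e_0}$. The remaining $y$-equation follows from (2):
$$w_{e_0}\sum_f\beta_{f,e_0}y_f=\sum_fy_fw_f-\sum_{e\ne e_0}y_ew_e=y_{e_0}w_{e_0}.$$
If $f_0$ or $e_0$ does not exist, the corresponding equations read $0=0$.

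Let $\Delta$ be the product of the $w_{e_0}$. It includes the value of $w$ on $\mathcal T_2$. Whenever $\Delta\ne0$, the resulting code has $\mathbf G_{2,1}=0$, $\mathbf G_{1,2}=0$ and $\mathbf G_{2,2}=1$. By Lemma 2.2, $\Delta^2\det\mathbf G_{1,1}$ has the required properties. ∎

*Proof of Theorem 5.1:* Suppose that the field class is nonempty. Let $N$ be the greatest common divisor of all coefficients of all polynomials in the claim. If $N=0$ in $\mathbb K$, the network is unsolvable over $\mathbb K$. Otherwise one of the polynomials is nonzero over $\mathbb K$, and it takes a nonzero value when $|\mathbb K|>5|\mathcal E|$. Only finitely many fields remain, and unsolvability passes to subfields. ∎

## VI. Ladder Networks

### A. Wires, feeders and taps

We describe networks by acyclic lists of *wires*. A wire *reads* some earlier wires, and possibly a message, and carries one linear combination of what it reads. Destinations read wires. To obtain a network, make each wire an edge with its own endpoints. Each reading becomes an edge from the head of the wire read, or from the source, to the tail of the reader, or to the destination.

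A *feeder* is a wire that reads only $X_1$. A *tap* is a wire that is read only by Destination 1. In all our networks, only feeders read $X_1$, Destination 1 reads only taps, and there are exactly $R$ of each. Let $\mathbf M$ be the transfer matrix from the feeders to the taps. The linear maps at Source 1 and Destination 1 are square and must be invertible. Solvability is therefore equivalent to the existence of coefficients such that:

1. $\mathbf G_{2,2}$ and $\mathbf M$ are invertible;
2. $y$ vanishes on every tap;
3. for a two-unicast network, $w$ vanishes on every feeder.

A *port* is a wire $e$ with a feeder and a tap of its own, such that the only path between them is feeder, $e$, tap. In our networks, $\mathbf M$ will be block triangular for all values of the coefficients, and each port will give a $1\times1$ diagonal block. Both coefficients on the path are then nonzero in any solution. This gives two *port constraints*:

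- If the tap reads only wires, then $y_e$ lies in the span of the $y$-vectors of the other wires that it reads.
- In a two-unicast network, if the feeder is read only by wires, then $w_e$ lies in the span of the $w$-vectors of its other readers.

### B. Ladders

A *track* is a sequence of wires, each reading the previous one. A *stage* is a set of tracks, and a *ladder* is a sequence of stages. The first wire of a track reads the last wires of all tracks of the previous stage, or reads $X_2$ in the first stage. Destination 2 reads the last wires of the last stage. Track wires may also read feeders and be read by taps.

A *key* is a wire off the ladder that reads only $X_2$ and has no path to Destination 2. A *co-key* reads only feeders and is read only by Destination 2.

In our ladder networks, every path from Source 2 to Destination 2 traverses one whole track in each stage. The matrix $y_ew_e$ is constant along a track, and for every stage,
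$$\mathbf G_{2,2}=\sum_{\text{tracks of the stage}}y_ew_e. \tag{3}$$
If a stage has exactly $r$ tracks, then in a solution its $y$-vectors form a basis, and they are nonzero and proportional along each track.

**Lemma 6.1.** Suppose that every wire $e$ of a ladder is a port, whose tap also reads a set $\mathcal K_e$ of keys, and whose feeder is also read by a set $\mathcal L_e$ of co-keys. Suppose that there are no other feeders or taps. The two-unicast network is solvable over $\mathbb K$ if and only if there are vectors $y_\kappa$ for the keys, $w_\lambda$ for the co-keys, and $y_\tau,w_\tau$ for the tracks, such that:

(a) $\sum_\tau y_\tau w_\tau=I$ in every stage;

(b) $y_\tau\in\mathrm{span}\{y_\kappa:\kappa\in\mathcal K_e\}$ for every wire $e$ of $\tau$;

(c) $w_\tau\in\mathrm{span}\{w_\lambda:\lambda\in\mathcal L_e\}$ for every wire $e$ of $\tau$.

For the two-unicast-$Z$ network, the same holds with (c) omitted.

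*Proof:* The matrix $\mathbf M$ is triangular in the order of the ladder. Given a solution, normalize $\mathbf G_{2,2}=I$ at Destination 2. On a track with $y_ew_e\neq0$, take the vectors of any one of its wires. On other tracks, take zero vectors. Then (3) and the port constraints give (a)–(c).

Conversely, use coefficient $1$ along tracks and on each path feeder, port, tap. Let the first stage read $X_2$ with the vectors $y_\tau$, and let Destination 2 read the last stage with the vectors $w_\tau$. Let a track $\tau'$ read a track $\tau$ of the previous stage with coefficient $w_\tau y_{\tau'}$. By (a), the actual vectors on each track are $y_\tau$ and $w_\tau$. Conditions (b) and (c) let the keys and co-keys cancel the interference, and $\mathbf M$ is unitriangular. ∎

### C. Hardness at rate $(R,1)$

**Theorem 6.2.** Solvability over $\overline{\mathbb F}_2$, with $R$ part of the input, is NP-complete for two-unicast-$Z$ networks at rates $(R,1)$ and $(R,2)$, and for two-unicast networks at rate $(R,1)$.

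*Proof:* Theorems 4.1 and 5.1 give membership in NP. For hardness we adapt the layout that Even, Itai and Shamir [13] used for routing.

Given a 3-SAT formula, take $r=1$ and one stage for each variable, with one track for each of its two literals. A track has an initial wire and one wire for each occurrence of its literal. Each clause has three feeders and three taps. The first feeder is read by the three occurrence wires of the clause. Each tap reads a different one of these wires, together with the other two feeders.

Consider a solution. By (3), each stage has a track on which $y$ is everywhere nonzero. Choose one and declare its literal false. If all literals of a clause were false, its taps would have coefficient zero on their occurrence wires. These three taps would then depend on only two feeders, and $\mathbf M$ would be singular. So the formula is satisfied.

Conversely, given a satisfying assignment, route $X_2$ along the false tracks. In each clause, route the first feeder through a true occurrence to its tap, and route the other two feeders to the other taps. This is a solution for both kinds of network. Padding gives rate $(R,2)$. ∎

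## VII. Insufficiency of Binary Codes

**Theorem 7.1.** Every cofinite class is the field class of a two-unicast-$Z$ network at some rate $(R,2)$, and of a two-unicast network at some rate $(R,1)$.

Let the class be given by $N$ and $Q$. We prove the two statements separately.

### A. Two-unicast-$Z$ networks

Put $P(x)=N\prod_{q\in Q}(x^q-x)$. A field is in the class if and only if it contains an element $\xi$ with $P(\xi)\ne0$. For a finite field in the class, any generator of its multiplicative group will do.

We first express this condition by a square homogeneous linear system. Each unknown has a *type* in $\{0,\infty,1,x\}$, and each equation has the form
$$z_\lambda=z_0+\lambda z_\infty,\qquad\lambda\in\{1,x\}, \tag{4}$$
where each $z$ is either an unknown of the indicated type or the constant zero.

Start with an unknown $u$ of type $\infty$ and a register $v=0$. The following steps produce a new register $v'$ of type $0$. Here $s,t,s'$ are new unknowns of types $1,\infty,x$.

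| Step | Equations |
|---|---|
| $v'=v+u$ | $s=v+u,\quad s=v'+0$ |
| $v'=v-u$ | $s=v+0,\quad s=v'+u$ |
| $v'=xv$ | $s=v+0,\quad s=0+t,\quad s'=0+xt,\quad s'=v'+x\cdot0$ |

By Horner's rule we reach $v=P(x)u$, and we add the equation $0=v+0$. The system is square, and all unknowns are determined by $u$. It is therefore nonsingular at $x=\xi$ if and only if $P(\xi)\ne0$.

Take one key of each type, and four stages whose pairs of tracks have types $(0,\infty)$, $(1,\infty)$, $(1,0)$ and $(x,\infty)$. Each track starts with a wire that reads its own feeder, and one tap reads this wire and the key of the same type. For each unknown, add a wire with its own feeder to a track of that type. For each equation, add a tap that reads its three terms, with the key of the appropriate type in place of each constant zero.

In a solution, every tap depends on $X_1$. The tap at the start of a track must therefore use its track wire. Hence the $y$-vectors of the track are nonzero multiples of the vector of its key. Each stage is a basis, so after a change of basis and scaling, the four types have vectors
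$$y_0=(1,0)^T,\quad y_\infty=(0,1)^T,\quad y_1=(1,1)^T,\quad y_x=(1,\xi)^T$$
for some $\xi\in\mathbb K$. The only combinations free of $X_2$ at the tap of equation (4) are then the multiples of $z_\lambda-z_0-\lambda z_\infty$, with $x=\xi$.

Now $\mathbf M$ is the product of two square matrices. The first is the triangular matrix from the feeders to the track wires. The second, up to a scalar for each tap, is the direct sum of an identity matrix and the matrix of our system. So a solution requires $P(\xi)\neq0$. Conversely, given such a $\xi$, use the displayed vectors and combinations, with coefficient $1$ from every feeder. This is a solution. ∎

### B. Two-unicast networks

We form a ladder from one block for $N$, followed by one block for each $q\in Q$. No feeder reaches a tap of an earlier block, so it suffices to examine the diagonal blocks of $\mathbf M$.

We will see that $y$ is nonzero on every track wire in a solution. We scale it to $1$ there. Then $w$ is constant along each track, and a tap that reads two track wires carries a multiple of their difference.

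*The block for $N$.* Put $m=2N-1$ and take a stage with a single track $e_0,\dots,e_{2m}$. For $1\le j\le m$, feeder $j$ is read by $e_j$ and by one of $e_{m+1},\dots,e_{2m}$. Each of these later wires is used once, and the odd $j$ use $e_{m+1},\dots,e_{m+N}$. The taps read the pairs $\{e_{j-1},e_{j+1}\}$ for $1\le j<m$, and the pair $\{e_m,e_{m+N}\}$.

By (3), both $y$ and $w$ are nonzero on the track. Since $w$ vanishes on feeder $j$, this feeder adds some multiple $a_j$ of its symbol at $e_j$, and subtracts $a_j$ at its second wire. Up to scalars, the taps receive
$$a_j+a_{j+1}\quad(1\le j<m),\qquad a_1+a_3+\dots+a_m .$$
These forms are independent if and only if $N\ne0$ in $\mathbb K$.

*The block for $q$.* Take a stage with two tracks $A_0,\dots,A_{q+1}$ and $B_0,\dots,B_{q+1}$. For $1\le j\le q+1$, feeder $j$ is read by $A_j$ and $B_j$. Let $j^+$ be the cyclic successor of $j$ in $\{1,\dots,q-1\}$. The taps read
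$$\{A_j,B_{j^+}\}\quad(1\le j\le q-1),\qquad\{A_q,A_0\},\qquad\{B_{q+1},B_0\}.$$
Follow this stage by a stage with a single track of two ports. Their feeders are also read by Destination 2, and their taps also read $A_{q+1}$ and $B_{q+1}$, respectively.

The two ports have $y\ne0$ by (3). The port constraints then give $y\neq0$ on $A_{q+1}$ and $B_{q+1}$, and hence on both whole tracks. Let $w_A,w_B$ be the values of $w$ on these tracks. Their sum is nonzero by (3).

Since $w$ vanishes on feeder $j$, its contributions to $A_j$ and $B_j$ have the form $w_Ba_j$ and $-w_Aa_j$. With $c_j=a_1+\dots+a_j$, the taps receive, up to scalars,
$$w_Bc_j+w_Ac_{j^+}\quad(1\le j\le q-1),\qquad w_Bc_q,\qquad w_Ac_{q+1}.$$
These forms are independent if and only if $w_Aw_B\ne0$ and $\xi=-w_B/w_A$ satisfies $\xi^{q-1}\ne1$. So a solution requires an element with $\xi^q\ne\xi$, which exists exactly when $\mathbb K$ does not embed in $\mathbb F_q$.

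Conversely, let $\mathbb K$ be in the class, and choose such a $\xi$ for each $q$. Take $y=1$ on all tracks, $w=1$ on the single tracks, $w_A=1/(1-\xi)$ and $w_B=-\xi/(1-\xi)$. Use the feeders and taps above with all scalars equal to $1$, and let Destination 2 cancel the feeders of the ports. This is a solution, which completes the proof of Theorem 7.1. ∎

## VIII. Encoding Arbitrary Polynomial Systems

After adding variables, any system of integer polynomial equations can be written using *elementary equations* $a=1$, $c=a+b$ and $c=ab$.

**Theorem 8.1.** For every system of $n$ elementary equations, there are a two-unicast-$Z$ network at some rate $(R,3)$ and a two-unicast network at some rate $(R,2)$, both with $O(n)$ edges, that are solvable over exactly the fields in which the system has a solution.

Both proofs use Lemma 6.1, and we identify keys and co-keys with their vectors.

### A. Two-unicast-$Z$ networks

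A stage of three tracks can require three given keys to form a basis. It can also require the spans of given sets of keys to have a common nonzero vector. For this, put one wire for each set on the first track, and give new keys to the other two tracks. These two conditions suffice for the von Staudt constructions, which we spell out to cover degenerate values.

Take keys $b_1,b_2,b_3$ forming a basis. Let $i<j$, and let $l$ be the third index. A key that lies in $\mathrm{span}(b_i,b_j)$ and forms a basis with $b_j,b_l$ is a nonzero multiple of
$$P_{ij}(a)=b_i-ab_j$$
for a unique $a\in\mathbb K$. Requiring it also to form a basis with $b_i,b_l$ says that $a\ne0$. After rescaling $b_2$ and $b_3$, we thus have keys $P_{12}(1)$ and $P_{23}(1)$.

Observe that
$$P_{13}(c)\in\mathrm{span}\big(P_{12}(a),P_{23}(b)\big)\iff c=ab. \tag{5}$$
Give each variable three keys, of the forms $P_{12},P_{13},P_{23}$. Make their values equal by using (5) with $a=1$ and with $b=1$. Products are imposed by (5), and the equation $a=1$ by $P_{12}(a)\in\mathrm{span}(P_{12}(1))$.

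For $c=a+b$, require a common nonzero vector in
$$\mathrm{span}\big(P_{13}(c),P_{23}(b)\big),\quad \mathrm{span}\big(P_{12}(1),b_3\big),\quad \mathrm{span}\big(P_{13}(a),b_2\big).$$
The first two planes meet in the line spanned by $b_1-b_2-(c-b)b_3$. This line lies in the third plane if and only if $c-b=a$. ∎

### B. Two-unicast networks

A *point* $a$ consists of a key $y_a$ and a co-key $w_a$. We use one point for each variable, and three points named $0,1,\infty$. Write $(a,b)$ for a one-wire track with key $y_a$ and co-key $w_b$. A stage then requires $I$ to lie in the span of the matrices $y_aw_b$ of its tracks.

Consider the stage $(a,b),(b,a)$. The equation $I=\lambda y_aw_b+\mu y_bw_a$ says that $\lambda w_b,\mu w_a$ is the basis dual to $y_a,y_b$. It can be satisfied exactly when $y_a,y_b$ are independent, $w_a,w_b$ are nonzero, and $w_ay_a=w_by_b=0$.

Include this stage for the pair $0,1$, and for the pair $a,\infty$ for every other point $a$. Up to a change of basis and scaling, these stages say that
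$$y_\infty=\binom01,\quad w_\infty=(1,0),\qquad y_a=\binom1a,\quad w_a=(-a,1),$$
where each point other than $\infty$ has a value in $\mathbb K$, and the points $0,1$ have those values. Consequently,
$$y_aw_b=\begin{pmatrix}-b&1\\-ab&a\end{pmatrix},\quad y_\infty w_\infty=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad y_0w_\infty=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

In each of the next two stages, the upper right entry forces opposite coefficients $\lambda,-\lambda$ on the first two matrices.

- The stage $(a,b),(c,0),(\infty,\infty)$ requires $-\lambda b=\lambda(a-c)=1$. It expresses the condition $c=a+b$ with $b\ne0$.
- The stage $(a,b),(1,c),(0,\infty)$ requires $\lambda(a-1)=1$ and $\lambda(c-ab)=0$. It expresses the condition $c=ab$ with $a\ne1$.

It remains to remove the two restrictions. Fix a solution of the system in $\mathbb F_2$ if there is one, and an arbitrary assignment in $\mathbb F_2$ otherwise. In a field with at least three elements, every element is a sum of two nonzero elements, and also of three.

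First consider a product $c=ab$, and let $\eta\in\{0,1\}$ be the fixed value of $a$. Replace it by
$$a=a_1+a_2+\eta,\qquad c=a_1b+a_2b+\eta b,\qquad a_1,a_2\ne1,$$
written with restricted products and unrestricted sums. Extend the fixed assignment by $a_1=a_2=0$.

Next consider a sum $c=a+b$, and let $m\in\{2,3\}$ have the parity of the fixed value of $b$. Replace it by two chains of restricted sums,
$$b=0+b_1+\dots+b_m,\qquad c=a+b_1+\dots+b_m,\qquad b_i\ne0.$$

The new system implies the old one over every field. Over a field with at least three elements, every old solution extends to a new one. Over $\mathbb F_2$, the fixed solution extends, if it exists. This completes the proof of Theorem 8.1. ∎

**Corollary 8.2.** In both settings of Theorem 8.1, there are networks with $O(n)$ edges for which the smallest field admitting a solution has $2^{2\cdot3^n}$ elements.

*Proof:* Encode $1+1=0$ and $x^{2\cdot3^n}+x^{3^n}+1=0$ by repeated cubing. This cyclotomic polynomial is irreducible over $\mathbb F_2$, because $2$ is a primitive root modulo $3^{n+1}$. ∎

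## IX. Insufficiency of Polynomial Exponents

**Theorem 9.1.** For every $n\ge1$, there are a two-unicast network at some rate $(R,1)$ and a two-unicast-$Z$ network at some rate $(R,2)$, both with $O(n)$ edges, that over every field are unsolvable and have exponent at least $2^n/3$.

For each network, we prove unsolvability and then give a code over $\mathbb K[[\varepsilon]]$. In this code, $F$ has order at most three and every generator of $J$ has order at least $2^n$. Substituting it into $F^L\in J$ gives $3L\ge2^n$. The argument also applies after padding. Throughout, $\delta_j=\varepsilon^{2^j}$ and $0\le j<n$.

### A. Two-unicast networks

Take ports $u_j,d_j,c_j,v_j$ and further wires $e_j$, with the following readings.

- The wires $u_j,c_j$ read $X_2$, the wires $d_j,e_j$ read $u_j$, and $v_j$ reads $e_j$ and $c_j$.
- Destination 2 reads $d_j$, $v_j$, and the feeders of $c_j$ and $v_j$.
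- The taps of $u_j$ and $d_j$ read $X_2$.
- For $j<n-1$, the wire $e_{j+1}$ reads the feeder of $d_j$ and is read by the tap of $c_j$.

The matrix $\mathbf M$ is triangular if we list all $u_j$, then all $d_j$, then all $c_j$, and then all $v_j$.

Suppose that there is a solution, and write $m(e)=y_ew_e$. The port constraints give $w_{u_j}=0$ and $y_{v_j}=0$. By (1), it follows that $m(d_j)=m(c_j)=-m(e_j)$, and so $\mathbf G_{2,2}=-\sum_jm(e_j)$.

Take the largest $j$ with $m(e_j)\ne0$. Then $y_{c_j}\ne0$ and $w_{d_j}\ne0$. The port constraints at $c_j$ and $d_j$ force $j<n-1$, $y_{e_{j+1}}\ne0$ and $w_{e_{j+1}}\ne0$. This contradicts the choice of $j$.

For the code over $\mathbb K[[\varepsilon]]$, let wires read feeders with coefficient $1$. Apart from these terms, put
$$u_j=X_2,\quad d_j=u_j,\quad e_j=\delta_ju_j,\quad c_j=-\delta_j^2X_2,\quad v_j=\delta_je_j+c_j .$$
The taps carry $u_j-X_2$, $d_j-X_2$, $c_j+e_{j+1}$ and $v_j$, where $e_n=0$. Destination 2 computes $\sum_j(v_j-\delta_j^2d_j)$ and subtracts the feeders of all $c_j$ and $v_j$.

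Then $\mathbf M$ is unitriangular, and $\mathbf G_{2,2}=-\sum_j\delta_j^2$ has order two. All interference vanishes, except for the value $-\varepsilon^{2^n}$ at the tap of $c_{n-1}$ and at the feeder of $d_{n-1}$. ∎

### B. Two-unicast-$Z$ networks

Take keys $A,B,p_j,q_j$, and let $p_n$ and $q_n$ denote the keys $A$ and $B$. Off the ladder, take ports $g_j$ and $h_j$ that read $p_j$ and $q_j$, respectively. The tap of $g_j$ also reads $A,p_{j+1}$, and the tap of $h_j$ also reads $B,q_{j+1}$.

Stage $j$ has two tracks, each with two ports. The taps on the first track also read $\{p_j\}$ and $\{A,h_j\}$, respectively. Those on the second track also read $\{q_j\}$ and $\{B,g_j\}$. The ladder ends with two stages of one-port tracks, the first with keys $A,p_0$ and the second with keys $B,q_0$. The matrix $\mathbf M$ is triangular if the ports $g_j,h_j$ are listed first.

Suppose that there is a solution, and identify wires with their $y$-vectors. We show by induction that $A,p_j$ are independent and that $B,q_j$ are independent. The last two stages give this for $j=0$.

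Assume it for $j$. Stage $j$ gives $q_j\in\mathrm{span}(B,g_j)$, so $g_j\ne0$. Thus $g_j$ is a nonzero multiple of $p_j$. The port constraint at $g_j$ puts it in $\mathrm{span}(A,p_{j+1})$, so $A,p_{j+1}$ are independent. The argument for $B,q_{j+1}$ is symmetric. Since $p_n=A$, we reach a contradiction.

For the code over $\mathbb K[[\varepsilon]]$, take
$$A=\binom10,\quad B=\binom01,\quad p_j=\binom1{\delta_j},\quad q_j=\binom{\delta_j}1,\quad g_j=\delta_jp_j,\quad h_j=\delta_jq_j .$$
Let stage $j$ carry $p_j,q_j$, which form a basis over $\mathbb K[[\varepsilon]]$. Let the last two stages carry $A,p_0$ and $\varepsilon B,\varepsilon q_0$. This is possible because $\varepsilon B=p_0-A$ and $\varepsilon q_0=\varepsilon^2A+\varepsilon B$. Then $\det\mathbf G_{2,2}$ has order three.

Use coefficient $1$ on every path feeder, port, tap, so that $\mathbf M$ is unitriangular. A tap on a track with a single key cancels $X_2$ directly. The other taps use the identities
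$$q_j=g_j+(1-\delta_j^2)B,\qquad g_j=p_{j+1}+(\delta_j-1)A,$$
and their symmetric versions. These hold exactly, except for errors of order $2^n$ at the taps of $g_{n-1}$ and $h_{n-1}$. This completes the proof of Theorem 9.1. ∎

## X. Conclusion and Open Questions

Theorems 4.1, 5.1, 7.1 and 8.1 determine the possible field classes of acyclic two-unicast-$Z$ and two-unicast networks, under scalar linear coding, for every value of the smaller rate. Theorems 4.2 and 9.1 show that the two-unicast-$Z$ network with a unit-rate session is the only one of these cases in which the exponent is polynomially bounded in the network size.

Our results do not cover non-linear codes, or vector linear codes of unrestricted dimension. Two questions about two-unicast-$Z$ networks at rate $(R,1)$ remain. The first is the true growth of the exponent, for which we have only the upper bound $R|\mathcal E|$. The second is whether a non-linear solution over a binary alphabet, with block length one, implies a linear solution. By Theorem 4.1, it would then imply a solution over every alphabet.
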